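\documentclass{article}
\usepackage{amsfonts, amssymb, amsmath, amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rmk}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\OP}{O_{\Prb}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Viscosity Estimation for the Periodic 2D Stochastic Navier-Stokes Equations: a Transition in the Optimal Rate at Analytic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

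\begin{document}
\maketitle

\begin{abstract}
We study how accurately the viscosity $\nu$ of the 2D stochastic Navier-Stokes equations on the torus can be estimated from the first $N$ Fourier modes of one trajectory, observed continuously on a fixed time interval. For additive noise with a power law spectrum, Cialenco and Glatt-Holtz obtained an error of order $1/N$, as for the Stokes equation. We take the noise operator $\sigma=A^{-\gamma}\exp(-\rho A^{s/2})$, where $A$ is the Stokes operator, $\gamma>1$ and $\rho,s>0$, and an initial condition in the range of $\sigma$. For $s<1$ the threshold of attainable accuracy is $1/N$. For $s>1$ the optimal error is $\exp(-(\rho+o(1))(N/\pi)^{s/2})$, and the gain is entirely due to the nonlinear term. At $s=1$ the two behaviors coexist. An error $e^{-c\sqrt N}$ is achieved with probability bounded away from zero, while every estimator misses any accuracy $o(1/N)$ with probability bounded away from zero, on average over $\nu$.
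\end{abstract}

\section{Introduction}

One trajectory of a parabolic stochastic partial differential equation (SPDE) often determines the diffusivity exactly, because different values of this parameter produce mutually singular laws. If only the first $N$ Fourier modes are recorded some uncertainty remains, and one asks how quickly it disappears as $N$ grows. For linear equations this spectral approach goes back to \cite{HKR,HR}; see \cite{Cialenco} for a survey.

The first nonlinear result of this kind is due to Cialenco and Glatt-Holtz \cite{CGH}. They treated the 2D Navier-Stokes equations with the noise $A^{-\gamma}dW$, where $A$ is the Stokes operator and $\gamma>1$. They proposed three consistent estimators of the viscosity and showed that one of them, which uses the exact nonlinear term, is asymptotically normal with rate $N$. On the torus $\gamma$ may be arbitrarily large. With the best choice of their tuning parameter, neither the rate nor the asymptotic variance depends on $\gamma$. The proof rests on the fact that the high modes of the flow are close to those of the linear Stokes equation.

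The same principle has since been applied to general semilinear equations \cite{PS}, to local measurements \cite{ACP} and to the primitive equations \cite{CHL}. These works all obtain polynomial rates inherited from a linear equation. For noise with a power law spectrum, the Gaussian nature of the small scales is made precise in \cite{MS,CHT}. Lower bounds for linear equations under other observation schemes are given in \cite{HT,PR}, and \cite{NS} treats viscosity estimation over long times. When the force is deterministic and known, the viscosity can be recovered from finitely many modes under nondegeneracy conditions on the flow \cite{Martinez,BH,MSW}.

For the Stokes equation the spectrum of the noise is irrelevant for a simple reason. Dividing each mode by the amplitude of its noise removes the spectrum from the problem, so the rate is $N$ however smooth the noise is. In view of \cite{CGH} one might expect the same for the Navier-Stokes equations. In this work we show that this expectation is correct exactly up to analytic noise, and we find the optimal error beyond that point.

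We consider, on $\mathbb T^2=\mathbb R^2/(2\pi\mathbb Z)^2$, the system
\begin{equation}\label{eq:NSE}
 dU+(\nu AU+B(U))\,dt=\sigma\,dW,\qquad U(0)=U_0 .
\end{equation}
Here $B(U)$ is the Leray projection of $(U\cdot\nabla)U$, and $W$ is a cylindrical Brownian motion on the space $H$ of square integrable, divergence free fields with mean zero. Our \emph{standing assumptions} are that $U_0$ is deterministic and
\begin{equation}\label{eq:noise}
 \sigma=A^{-\gamma}\exp(-\rho A^{s/2}),\qquad \gamma>1,\quad \rho>0,\quad s>0,\qquad \sigma^{-1}U_0\in H .
\end{equation}
Putting $\rho=0$ would give the noise of \cite{CGH} and the condition $U_0\in D(A^\gamma)$ of \cite[Remark 4.1]{CGH}. The noise is Gevrey regular for $s<1$, analytic in a strip for $s=1$ and entire for $s>1$.

Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $A$. We observe $U^N(t)$, $0\le t\le T$, the projection of $U$ onto the first $N$ eigenfunctions. Throughout, $N$ runs over the integers with $\lambda_N<\lambda_{N+1}$. The amplitude of the noise on the last observed mode is
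\[
 \sigma_N=\lambda_N^{-\gamma}\exp(-\rho\lambda_N^{s/2})=\exp\big(-(\rho+o(1))(N/\pi)^{s/2}\big).
\]
The viscosity is known to lie in $\Theta=[\nu_-,\nu_+]$, where $0<\nu_-<\nu_+$. The smallest average probability of missing it by more than $\delta$ is
\[
 \cR_N(\delta)=\inf_{\bar\nu}\frac1{|\Theta|}\int_\Theta\Prb_\nu\big(|\bar\nu(U^N)-\nu|>\delta\big)\,d\nu ,
\]
where the infimum is over all measurable functions $\bar\nu$ of the observed path. Our main result is the following.

\begin{Thm}\label{thm:main}
Assume \eqref{eq:noise}, fix $T>0$, and let $\delta_N>0$.
\begin{itemize}
\item[(i)] Let $s<1$. Then $\cR_N(\delta_N)\to0$ if $N\delta_N\to\infty$, and $\cR_N(\delta_N)\to1$ if $N\delta_N\to0$.
\item[(ii)] Let $s=1$. Then $\cR_N(\delta_N)\to0$ if $N\delta_N\to\infty$. There is $c>0$ such that, whenever $\delta_N\ge e^{-c\sqrt N}$ and $N\delta_N\to0$,
\[
 c\le\liminf_{N\to\infty}\cR_N(\delta_N)\le\limsup_{N\to\infty}\cR_N(\delta_N)\le1-c .
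\]
\item[(iii)] Let $s>1$ and write $\delta_N=\sigma_Ne^{x_N}$. Then $\cR_N(\delta_N)\to0$ if $x_N/(\sqrt N\log N)\to\infty$, and $\cR_N(\delta_N)\to1$ if $\limsup x_N/\sqrt N\le0$.
\end{itemize}
\end{Thm}

For example, if the spectrum of the noise has Gaussian decay, $s=2$, the optimal error is $e^{-(\rho/\pi+o(1))N}$. The Stokes equation with the same noise and the same initial condition allows only $1/N$. The likelihood estimator of the Stokes equation, which \cite{CGH} showed to remain consistent for the nonlinear system, is inconsistent for every $s\ge1$ (Corollary~\ref{cor:Stokes}).

The mechanism is as follows. The nonlinear term carries energy from large scales to a wave vector $k$, where it produces an amplitude that is roughly exponentially small in $|k|$. For $s>1$ this is far larger than the noise acting on $k$. The equation for that mode is then an almost exact balance in which $\nu$ appears as a coefficient. For $s=1$ the two exponentials compete, and the outcome depends on the sample path.

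There are two difficulties in using this balance. First, it involves unobserved modes whose effect can be as large as the signal. We reconstruct them from the observed ones, following the idea of determining modes \cite{FP,EMS}, and minimize a residual. The closest earlier procedure is the deterministic one of \cite{BH}. Second, we need a \emph{lower} bound on the sensitivity of the residual to $\nu$, whereas the Gevrey theory \cite{FT,BKL} bounds Fourier coefficients from above. We compute this sensitivity for special complex flows with Fourier support in a cone, for which high modes do not act on low ones. We then carry the bound to the real random flow along a holomorphic curve of driving paths.

Complex flows with one-sided spectrum were used in \cite{PMFB} for the 2D Euler equations and in \cite{LS} for blow-up in the 3D Navier-Stokes equations. Our construction for $s=1$ also borrows from \cite{EE} the idea of restricting an odd boundary layer flow to its axis of symmetry. The lower bounds use a generalized coupling of the kind developed for ergodicity; see \cite{GMR,BKS}.

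The paper is organized as follows. Section~\ref{sec:setting} sets up the solution map and the regularity estimates. Section~\ref{sec:estimators} derives two estimators and states the results for a fixed value of $\nu$. Section~\ref{sec:proof} contains the proofs.

\section{Mathematical Setting}\label{sec:setting}

\subsection{The Equation and its Solution Map}

We give $\mathbb T^2$ its normalized measure and write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$. For $k\in\mathbb Z^2\setminus\{0\}$, the Fourier coefficient $U_k$ of a divergence free field is a complex multiple of $k^\perp/|k|$, and we regard it as a scalar. The operators $A$ and $\sigma$ multiply $U_k$ by $|k|^2$ and $\sigma(|k|)$, where $\sigma(r)=r^{-2\gamma}e^{-\rho r^s}$. We extend $B(U,V)$ bilinearly to complex fields. A field is called real if its values in physical space are real. Incompressibility gives
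\begin{equation}\label{eq:B}
 |B(U,V)_k|\le|k|\sum_{l+m=k}|U_l||V_m| .
\end{equation}

We always write $K=\sqrt{\lambda_N}$, so that $N/K^2\to\pi$ and $\sigma_N=\sigma(K)$. The projection onto $|k|\le K$ is $P_N$, and $Q_N=I-P_N$. Constants may depend on the \emph{model}, by which we mean $\nu,T,\sigma,U_0$ and $\Theta$. The notation $\xi_N=\OP(b_N)$ means that $\limsup_N\Prb(|\xi_N|>Cb_N)\to0$ as $C\to\infty$.

Let $X$ be the Banach space of complex, divergence free, mean zero fields on $[0,T]$ with continuous Fourier coefficients and finite norm
\[
 \|U\|=\sum_kU_k^*,\qquad U_k^*=\sup_{t\le T}|U_k(t)| .
\]
For $\re\mu>0$ put $\cL_\mu f(t)=\int_0^te^{-\mu(t-t')A}f(t')\,dt'$ and $\cB_\mu=\cL_\mu B$. We omit the subscript when $\mu=\nu$. With $\star$ denoting convolution,
\begin{equation}\label{eq:LB}
 (\cL_\mu f)_k^*\le\frac{f_k^*}{|k|^2\re\mu},\qquad
 \cB_\mu(U,V)_k^*\le\frac{(U^*\star V^*)_k}{|k|\re\mu}.
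\end{equation}

The solution of the Stokes equation is $\bar U=e^{-\nu tA}U_0+Z$. With $a=\nu|k|^2$, the stochastic convolution $Z$ is given pathwise by
\begin{equation}\label{eq:Z}
 Z_k(t)=\sigma(|k|)\Big(e^{-at}W_k(t)+a\int_0^te^{-a(t-t')}(W_k(t)-W_k(t'))\,dt'\Big).
\end{equation}
Hence $Z_k^*\le2\sigma(|k|)W_k^*$. Using the $1/4$-H\"older norm of $W_k$ in \eqref{eq:Z} we also get $\E(Z_k^*)^2\le C\sigma(|k|)^2/|k|$. Since $|U_{0,k}|\le C\sigma(|k|)$ and $\gamma>1$,
\begin{equation}\label{eq:Ubar}
 \E\sum_ke^{\rho|k|^s}\bar U_k^*<\infty,\qquad \E\|Q_N\bar U\|\le C\sum_{|k|>K}\sigma(|k|)\le CK^2\sigma_N .
\end{equation}
In this notation \eqref{eq:NSE} reads $\cF(U)=\bar U$, where $\cF(U)=U+\cB(U,U)$.

\begin{Lem}\label{lem:map}
\mbox{}
\begin{itemize}
\item[(i)] For $U,U'\in X$, the operator $d\mapsto d+\cB(U,d)+\cB(d,U')$ is invertible on $X$ and on the complexification of $L^2(0,T;H)$. The norms of the inverses are bounded in terms of $\|U\|+\|U'\|$.
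\item[(ii)] $\cF$ is a bijection of $X$ onto an open set $\cO\subset X$, with holomorphic inverse $\cS$. On the ball $\|V\|<\nu/4$, the map $\cS$ is given by Picard iteration and $\|\cS(V)\|\le\nu/2$.
\item[(iii)] Every real $V\in X$ with $\sum_k|k|^2V_k^*<\infty$ belongs to $\cO$.
\end{itemize}
\end{Lem}

\begin{proof}
Insert the weight $e^{-at}$ in either norm. By \eqref{eq:B} and Young's inequality, $\cB(U,\cdot)$ and $\cB(\cdot,U)$ then have norm at most $\|U\|\sup_k|k|/(a+\nu|k|^2)\le\|U\|/(2\sqrt{a\nu})$. Taking $a$ large proves (i). It follows that $\cF$ is injective and has an invertible derivative everywhere. The inverse function theorem and \eqref{eq:LB} give (ii).

For (iii), the usual energy and enstrophy estimates provide a solution $U\in C([0,T];H^1)$ of $U+\cB(U,U)=V$; see the proof of \cite[Theorem 2.6]{CGH}. Then $(U\cdot\nabla)U$ is bounded in $L^1$, so $U_k^*\le C|k|^{-2}$. Inserting this in \eqref{eq:LB} gives $U_k^*\le V_k^*+C|k|^{-3}\log(2+|k|)$. Hence $U\in X$.
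\end{proof}

The solution of \eqref{eq:NSE} is therefore $U=\cS(\bar U)$. It is a measurable function of the driving path, and it depends continuously on $\nu$ by the implicit function theorem.

\subsection{Gevrey Regularity}

For $s\le1$ let $X_w\subset X$ be the space with norm
\[
 \|U\|_w=\|wU^*\|_{\ell^2},\qquad w_k=\frac1{|k|\sigma(|k|)}=|k|^{2\gamma-1}e^{\rho|k|^s}.
\]
If $|m|\le|l|$ then $w_{l+m}\le2^{2\gamma-1}w_le^{\rho|m|^s}$. Also $\sum_me^{\rho|m|^s}U_m^*\le C\|U\|_w$, because $2\gamma-1>1$. Consequently
\begin{equation}\label{eq:algebra}
 \|w(U^*\star V^*)\|_{\ell^2}\le C\|U\|_w\|V\|_w .
\end{equation}
The next lemma is of a standard type \cite{FT,BKL}. We include the proof since we need the exact weight $w$.

\begin{Lem}\label{lem:Gevrey}
Let $U$ solve \eqref{eq:NSE}.
\begin{itemize}
\item[(i)] Almost surely there is $a\in(0,\rho]$ with $\sum_k\exp(a|k|^{s\wedge1})U_k^*<\infty$.
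\item[(ii)] If $s<1$, then $U\in X_w$ almost surely.
\item[(iii)] If $s=1$, then $U\in X_w$ with positive probability.
\end{itemize}
\end{Lem}

\begin{proof}
For any $\ell\ge1$, \eqref{eq:LB} gives
\begin{equation}\label{eq:high}
 U_k^*\le\bar U_k^*+(\nu\ell)^{-1}(U^*\star U^*)_k,\qquad|k|>\ell .
\end{equation}

(i) Put $F_n(a)=\sum_k\exp(a\min\{|k|^{s\wedge1},n\})U_k^*$ and $F_*=e\|U\|+\sum_ke^{\rho|k|^s}\bar U_k^*$. The weight in $F_n$ is submultiplicative. For $0\le a\le\min\{\rho,1/\ell\}$ we therefore have $F_n(a)\le F_*+F_n(a)^2/(\nu\ell)$. If $\ell>4F_*/\nu$, this excludes the value $F_n(a)=2F_*$. Since $F_n$ is continuous and $F_n(0)\le F_*$, we get $F_n(a)<2F_*$ on the whole range. Now let $n\to\infty$.

(ii) Suppose that weights $\omega>0$ and $v\ge1$ satisfy $\omega_{l+m}\le\omega_lv_m$ for $|m|\le|l|$. Suppose also that $vU^*\in\ell^1$ and $\omega\bar U^*\in\ell^p$. The truncated weight $\omega\wedge n$ satisfies the same inequality, so \eqref{eq:high} gives
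\[
 \|(\omega\wedge n)U^*\|_{\ell^p}\le\|U\|\max_{|k|\le\ell}\omega_k+\|\omega\bar U^*\|_{\ell^p}+\frac{2\|vU^*\|_{\ell^1}}{\nu\ell}\,\|(\omega\wedge n)U^*\|_{\ell^p}.
\]
Taking $\ell$ large and then $n\to\infty$ shows that $\omega U^*\in\ell^p$. Now $|l+m|^s\le|l|^s+s|m|^s$ for $|m|\le|l|$. The case $p=1$ thus improves the exponent $a$ in (i) to $\min\{a/s,\rho\}$, and finitely many steps lead to $a=\rho$. The case $p=2$, $\omega=w$ completes the proof.

(iii) Let $V=e^{-\nu tA}U_0\in X_w$. By \eqref{eq:algebra}, the proof of Lemma~\ref{lem:map}(i) applies in $X_w$. Hence $\cF(X_w)$ contains an $X_w$-ball around $V+\cB(V,V)$. The field $\cB(V,V)$ is real and vanishes at $t=0$. The real Fourier modes of $Z$ are independent, each has full support among continuous paths starting at zero, and $\E\|Z\|_w^2\le C\sum|k|^{-3}<\infty$. So $Z$ lies in any given $X_w$-ball around $\cB(V,V)$ with positive probability. The claim follows from the injectivity of $\cF$.
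\end{proof}

\subsection{An Estimate for Holomorphic Functions}

We will use the following classical consequence of Harnack's inequality.

\begin{Lem}\label{lem:hol}
Let $D\subset\mathbb C$ be a bounded simply connected domain, let $z_0\in D$, and let $\mathcal I\subset D$ be a compact real interval of positive length. There is $C=C(D,\mathcal I,z_0)$ such that every holomorphic $G$ on $D$ with $|G|\le1$ satisfies
\[
 \frac1{|\mathcal I|}\int_{\mathcal I}\log\frac1{|G(z)|}\,dz\le C\log\frac1{|G(z_0)|}.
\]
\end{Lem}

\begin{proof}
We may assume $G(z_0)\ne0$. By the Blaschke factorization, $-\log|G|=u+\sum_ag(\cdot,a)$, where $u\ge0$ is harmonic, $g$ is the Green function of $D$, and $a$ runs over the zeros of $G$. Fix a domain $D'\Subset D$ containing $\mathcal I$ and $z_0$. Harnack's inequality in $D'$ gives the estimate for $u$ and for each term with $a\notin D'$. For $a\in D'$, the integral of $g(\cdot,a)$ over $\mathcal I$ is bounded above and $g(z_0,a)$ is bounded below, uniformly in $a$.
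\end{proof}

\section{Estimators for $\nu$ and the Main Results}\label{sec:estimators}

Our first estimator is a variant of the Galerkin estimator of \cite{CGH}. Choose $M\le N$ with $\lambda_M<\lambda_{M+1}$. We form the formal likelihood equation for the first $M$ modes, and use all $N$ observed modes to evaluate the nonlinear term. This gives
\begin{equation}\label{eq:nucirc}
 \nu_{N,M}^\circ=-\frac1{I_M}\int_0^T\big(\sigma^{-2}AU^M,\,dU^M+B(U^N)\,dt\big),\qquad I_M=\int_0^T|\sigma^{-1}AU^M|^2dt .
\end{equation}

The second estimator accounts for the unobserved modes. Given a trial viscosity $\mu$, we solve their equation with the noise and the initial condition omitted:
\begin{equation}\label{eq:q}
 \sq=-Q_N\cB_\mu(U^N+\sq,U^N+\sq).
\end{equation}
Let $\re\mu>\nu_-/2$ and $\|U^N\|<K^{1/4}$. By \eqref{eq:LB}, for large $K$ the right side of \eqref{eq:q} is a contraction of the closed unit ball of $Q_NX$, with constant $1/2$. Its fixed point $\sq(\mu,U)$ is a uniform limit of Picard iterates, and so is holomorphic in $(\mu,U)$. An element of the unit ball that satisfies \eqref{eq:q} up to an error $y$ lies within $2\|y\|$ of $\sq(\mu,U)$.

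For $|k|\le K$ define
\begin{equation}\label{eq:r}
\begin{split}
 J_k(U)&=\int_{T/2}^TU_k\,dt,\\
 r_k(\mu,U)&=U_k(T)-U_k(T/2)+\mu|k|^2J_k(U)+\int_{T/2}^TB\big(U^N+\sq(\mu,U)\big)_k\,dt .
\end{split}
\end{equation}
At the true viscosity, $r_k$ should be about as small as the noise on mode $k$. We therefore let $\nu_N^*$ be the smallest minimizer over $\mu\in\Theta$ of
\begin{equation}\label{eq:nustar}
 \max_{|k|\le K}\frac{|r_k(\mu,U)|}{\sigma(|k|)} .
\end{equation}
If $\|U^N\|\ge K^{1/4}$ we put $\nu_N^*=\nu_-$. Both estimators are functions of $U^N$ alone. In particular they require no knowledge of $Q_NU_0$.

Let $\Delta_N(\nu,\mu)\in[0,1]$ be the total variation distance between the laws of the observed path under the viscosities $\nu$ and $\mu$. Theorem~\ref{thm:main} will be deduced from the following statement.

\begin{Thm}\label{thm:tech}
Assume \eqref{eq:noise} and let $\nu\in\Theta$ be the true viscosity.
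\begin{itemize}
\item[(i)] If $s\le1$, $M\to\infty$ and $M/N\to0$, then $\nu_{N,M}^\circ-\nu=\OP(1/M)$.
\item[(ii)] If $s=1$, there is $c>0$ with $\liminf_N\Prb(|\nu_N^*-\nu|\le e^{-cK})>0$.
\item[(iii)] If $s>1$, then $|\nu_N^*-\nu|\le\sigma_N\exp(\OP(K\log K))$.
\item[(iv)] If $s\le1$ and $N|\mu_N-\nu|\to0$, then $\limsup_N\Delta_N(\nu,\mu_N)\le\Prb_\nu(U\notin X_w)$.
\item[(v)] If $s>1$ and $|\mu_N-\nu|\le\sigma_Ne^{o(K)}$, then $\Delta_N(\nu,\mu_N)\to0$.
\end{itemize}
\end{Thm}

\section{Proof of the Main Theorems}\label{sec:proof}

We first show that a holomorphic functional which is not too small on a suitable complex flow is not too small on the random flow. We then construct the complex flows that we need. The remaining subsections treat the estimators and the lower bounds.

\subsection{From Complex Test Flows to the Random Flow}

Let $r_0\in(0,\nu^2/20]$. It will be fixed in Proposition~\ref{prop:transfer}. A \emph{test force of degree $d$} is a complex, time independent $f\in X$ with $\|f\|\le r_0$ and $f_k=0$ for $|k|>d$. For $\tau\in[T/2,T]$ let
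\[
 V^{f,\tau}=\cS\big(\cL(\mathbf 1_{[\tau,T]}f)\big),\qquad V^0(t)=(1-2t/T)_+\,U_0 .
\]
Thus $V^{f,\tau}$ is at rest until time $\tau$ and is then driven by $f$. We call $V^0+V^{f,\tau}$ a \emph{test flow of degree $d$}.

A sequence of scalar functions $G_N$ is called \emph{admissible} if $G_N$ is holomorphic on $\{U\in X:\|U\|<K^{1/4}\}$ and $\limsup_N\sup_{\|U\|\le R}|G_N(U)|<\infty$ for each $R$. We put $G_N=0$ outside its domain.

\begin{Prop}\label{prop:transfer}
There are $r_0,C_*>0$, depending only on the model, with the following property. Fix $d$, let $V_N$ be test flows of degree $d$, and let $G_N$ be admissible. Suppose that $|G_N(V_N)|\ge e^{-b_N}$, where $b_N\to\infty$. Then the solution $U$ of \eqref{eq:NSE} satisfies
\begin{itemize}
\item[(i)] $\log_+(1/|G_N(U)|)=\OP(b_N)$;
\item[(ii)] $\liminf_N\Prb(|G_N(U)|\ge e^{-C_*b_N})\ge\pi_d$, where $\pi_d>0$ depends only on the model and on $d$.
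\end{itemize}
\end{Prop}

\begin{proof}
\emph{Step 1: a curve of driving paths.}
Put $g=\partial_tV^0+\nu AV^0+B(V^0)$. By \eqref{eq:B} and \eqref{eq:noise}, $g_k^*\le C|k|^2\sigma(|k|/2)$. Therefore
\[
 \Gamma_0(z)=e^{-\nu tA}U_0+\cL(\sigma^zg)
\]
is a holomorphic $X$-valued function on $\re z>-c_0$, where $c_0=2^{-s-2}$. Moreover $\Gamma_0(0)=\cF(V^0)$.

Write $W=\sum_n\beta_n\Phi_n$ in the real trigonometric eigenbasis of $A$. The L\'evy-Ciesielski expansion gives $\beta_n=\sum_{j\ge0}\beta_{n,j}$. Here $\beta_{n,j}$ is a combination of at most $2^j$ primitives of Haar functions, with independent standard Gaussian coefficients, and $\E\sup_t|\beta_{n,j}|\le C2^{-j/3}$. Let $Z^{n,j}$ be given by \eqref{eq:Z} with $\beta_{n,j}\Phi_n$ in place of $W$. Then
\[
 \Xi=\sum_{n,j}\lambda_n(2^{j+2}n)^{1/4}\|Z^{n,j}\|
\]
has finite mean. Its terms are independent and have $0$ in their supports, so $\Prb(\Xi<r)>0$ for every $r>0$. Define
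\[
 \Gamma(z)=\Gamma_0(z)+\sum_{n,j}\big(1-(2^{j+2}n)^{-z}\big)Z^{n,j},\qquad\re z>-c_0 .
\]
Almost surely $\Gamma$ is holomorphic, $\|\Gamma-\Gamma_0\|\le2\Xi$ and $\Gamma(0)=\cF(V^0)$.

Let $\mathcal H\subset X$ be the compact set of fields $\cL(\mathbf 1_{[\tau,T]}f)$, where $\tau\in[T/2,T]$ and $f$ is real, time independent, supported in $|k|\le d$ and of norm at most $2r_0$. For an integer $R>1/c_0$ let $D_R$ be the open $1/R$-neighborhood of $[0,2]$ in $\mathbb C$. Let $E_R$ be the event that
\[
 \Gamma(z)+h\in\cO\quad\text{and}\quad\|\cS(\Gamma(z)+h)\|<R\qquad\text{for all }z\in\overline{D_R},\ h\in\mathcal H .
\]
By Lemma~\ref{lem:map}(iii), $\Gamma([0,2])+\mathcal H$ is almost surely a compact subset of $\cO$. Hence $\Prb(E_R)\to1$ as $R\to\infty$.

Likewise $\Gamma_0([0,2])$ is a compact subset of $\cO$. So there are $R_0$ and $r_1>0$, depending only on the model, such that $\cS$ is defined and of norm less than $R_0$ within distance $r_1$ of $\Gamma_0(\overline{D_{R_0}})$. We fix $r_0=\min\{\nu^2/20,\nu r_1/4\}$. Then $E_{R_0}\supset\{\Xi<r_1/4\}$ for every $d$, so that $\Prb(E_{R_0})>0$.

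\emph{Step 2: passing to a real force.}
Let $V_N=V^0+V^{f,\tau}$, where $f$ and $\tau$ may depend on $N$. Put $f_z=\re f+z\im f$. For $|z|<2$ we have $\|f_z\|\le3r_0$. By Lemma~\ref{lem:map}(ii), the function $z\mapsto G_N(V^0+V^{f_z,\tau})$ is holomorphic on this disc and bounded uniformly for large $N$. At $z=i$ it equals $G_N(V_N)$. Since $b_N\to\infty$, Lemma~\ref{lem:hol} gives, for large $N$, a point $x\in[-1,1]$ with
\[
 |G_N(V^0+V^{f_x,\tau})|\ge e^{-C_1b_N},
\]
where $C_1$ is an absolute constant. Put $h_N=\cL(\mathbf 1_{[\tau,T]}f_x)\in\mathcal H$. At every time one of $V^0$ and $V^{f_x,\tau}$ vanishes. Hence $\cF(V^0+V^{f_x,\tau})=\Gamma(0)+h_N$.

\emph{Step 3: moving along the curve.}
Put $U^z=\cS(\Gamma(z)+h_N)$. For large $N$ and on $E_R$, the function $z\mapsto G_N(U^z)$ is holomorphic on $D_R$ and bounded by a constant $M_R\ge1$. Its modulus at $0$ is at least $e^{-C_1b_N}$. By Lemma~\ref{lem:hol}, for large $N$,
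\[
 \int_1^2\log\frac{M_R}{|G_N(U^z)|}\,dz\le C_R\,b_N\qquad\text{on }E_R,
\]
where $C_R$ depends only on $R$. The integrand is nonnegative. Fubini's theorem and Markov's inequality give a deterministic $z=z(N,R)\in[1,2]$ such that
\begin{equation}\label{eq:Markov}
 \Prb\big(E_R\cap\{|G_N(U^z)|<e^{-Cb_N}\}\big)\le\frac{C_R}{C}\,\Prb(E_R)\qquad\text{for all }C>0 .
\end{equation}

\emph{Step 4: change of measure.}
For real $z\in[1,2]$, the field $U^z$ solves \eqref{eq:NSE} with a modified driving path. The L\'evy-Ciesielski coefficients of this path are independent Gaussians with means $m_\iota$ and variances $v_\iota$. The means are the Haar coefficients of $\sigma^{z-1}g+\mathbf 1_{[\tau,T]}\sigma^{-1}f_x$, so $\sum m_\iota^2$ is bounded in terms of the model and $d$. The variances are $(1-(2^{j+2}n)^{-z})^2\in[9/16,1]$, so $\sum(1-v_\iota)^2$ is bounded by an absolute constant.

The two likelihood ratios between $\mathcal N(0,1)$ and $\mathcal N(m,v)$ have second moments
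\[
 \frac{v}{\sqrt{2v-1}}\,e^{m^2/(2v-1)}\qquad\text{and}\qquad\frac1{\sqrt{v(2-v)}}\,e^{m^2/(2-v)} .
\]
For $v\in[9/16,1]$ both are at most $\exp(C(m^2+(1-v)^2))$. Taking products and using the Cauchy-Schwarz inequality, we find $C_d'$, depending only on the model and $d$, such that
\begin{equation}\label{eq:equiv}
 \Prb(U\in E)\le C_d'\,\Prb(U^z\in E)^{1/2},\qquad\Prb(U^z\in E)\le C_d'\,\Prb(U\in E)^{1/2}
\end{equation}
for all Borel sets $E\subset X$.

By \eqref{eq:Markov} and the first inequality in \eqref{eq:equiv},
\[
 \limsup_N\Prb(|G_N(U)|<e^{-Cb_N})\le C_d'\big(\Prb(E_R^c)+C_R/C\big)^{1/2}.
\]
Letting $C\to\infty$ and then $R\to\infty$ proves (i). For (ii), take $R=R_0$ and $C=C_*:=2C_{R_0}$ in \eqref{eq:Markov}. The second inequality in \eqref{eq:equiv} gives the claim with $\pi_d=(\Prb(E_{R_0})/(2C_d'))^2$.
\end{proof}

\subsection{Two Families of Test Flows}

Call a field \emph{one-sided} if its Fourier support lies in a closed convex cone of opening $\pi/2$. For nonzero $l,m$ in such a cone, $l+m$ lies in the cone and
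\begin{equation}\label{eq:cone}
 |l+m|>\max\{|l|,|m|\}.
\end{equation}
If $f$ is one-sided then so is $V^{f,\tau}$, by Picard iteration. The first family reaches every circle of wave vectors. It will be used for $s>1$.

\begin{Lem}\label{lem:circle}
There is $C$ such that every sufficiently large circle $|k|=R$ that meets $\mathbb Z^2$ contains a lattice point $k$ for which
\[
 |J_k(V^{f,T/2})|\ge e^{-CR\log R}
\]
for some one-sided test force $f$ of degree $3$.
\end{Lem}

\begin{proof}
By symmetry, the circle contains either a lattice point $k$ with $k_1,k_2\ge1$ or the lattice point $k=(R,0)$. In the first case take $d_1=(1,0)$, $d_2=(0,1)$ and $l=(1,1)$. In the second take $d_1=(1,-1)$, $d_2=(1,1)$, and $l=(2,0)$ or $(3,0)$ according to the parity of $R$. In both cases $k$ belongs to $S=l+\mathbb N_0d_1+\mathbb N_0d_2$. This set lies in the open cone spanned by $d_1,d_2$, and $|m|^2\ge2|d_1|^2$ on $S$.

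Let $\alpha=r_0/3$ and $|\zeta|\le\alpha$. Let $f$ be the test force with curl $\alpha(e^{id_2\cdot x}-e^{id_1\cdot x})+\zeta e^{il\cdot x}$. For $t\ge T/2$ the vorticity $\omega$ of $V^{f,T/2}$ satisfies
\[
 \dot\omega_m+\nu|m|^2\omega_m=(\operatorname{curl}f)_m-\sum_{m'+m''=m}\frac{m'\times m''}{|m'|^2}\,\omega_{m'}\omega_{m''} .
\]
Since $|d_1|=|d_2|$, the solution for $\zeta=0$ is $a(t)(e^{id_2\cdot x}-e^{id_1\cdot x})$, where $\dot a+\nu|d_1|^2a=\alpha$ and $a(T/2)=0$. The derivative $\theta=\partial_\zeta\omega|_{\zeta=0}$ is supported in $S$, and
\[
 \dot\theta_m+\nu|m|^2\theta_m=\mathbf 1_{\{m=l\}}+a(t)\sum_{j:\ m-d_j\in S}|d_j\times m|\Big(\frac1{|d_j|^2}-\frac1{|m-d_j|^2}\Big)\theta_{m-d_j}.
\]
Each coefficient in the sum is at least $1/4$. So all $\theta_m$ are nonnegative, and $a,\theta_l\ge c>0$ on $[3T/4,T]$.

Suppose that $|m|\le R$ and that $\theta_{m-d_j}\ge y>0$ on $[t_0,T]$, where $t_0\ge3T/4$. Duhamel's formula gives $\theta_m\ge c'yR^{-2}$ on $[t_0+R^{-2},T]$. We can go from $l$ to $k$ in at most $2R$ such steps. For large $R$ it follows that $\theta_k\ge c(c'R^{-2})^{2R}$ on $[7T/8,T]$. The velocity coefficient has modulus $|\omega_k|/R$. Cauchy's estimate on $|\zeta|=\alpha$ now provides a value of $\zeta$ with the stated bound.
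\end{proof}

For $s=1$ the factor $\log R$ is too large, and the constant in the exponent must also be small. We will use a steady complex flow that varies much faster in $x$ than in $y$. For $\epsilon>0$ put $\Lambda_p=p^2-\epsilon\,\partial_Y^2$, and consider the recursion
\begin{equation}\label{eq:rec}
 \Lambda_p^2\varphi_p=\sum_{\substack{q+m=p\\ q,m\ge1}}\big(q\,\varphi_m'\,\Lambda_q\varphi_q-m\,\varphi_m\,\Lambda_q\varphi_q'\big)
\end{equation}
for functions $\varphi_p(Y)$, $p\ge1$. In the next lemma $p,q,m$ are positive integers.

\begin{Lem}\label{lem:steady}
There is an integer $p_0$ such that, for all small $\epsilon>0$, there are functions $\varphi_p$ with the following properties. Equation \eqref{eq:rec} holds for $p>p_0$. Each $\varphi_p$ is a trigonometric polynomial of degree at most $p$ in $\sqrt\epsilon\,Y$, and is a multiple of $\sin(\sqrt\epsilon\,Y)$ if $p\le p_0$. Finally, $|\varphi_p'(0)-6|\le1$ for all $p$.
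\end{Lem}

\begin{proof}
\emph{Step 1: the space.}
For an entire function $v$ put $[v]_p=\sup_{j\ge0}p^{-j}|v^{(j)}(0)|$. Then $[v']_p\le p[v]_p$, and the Leibniz rule gives $[uv]_{q+m}\le[u]_q[v]_m$. For $|\epsilon|\le1/2$, the operators $\Lambda_p$ and $\Lambda_p^{-1}$ have norms at most $3p^2/2$ and $2p^{-2}$ with respect to $[\cdot]_p$.

Let $\mathcal E$ be the Banach space of sequences $v=(v_p)_{p\ge1}$ of odd entire functions with $\|v\|_{\mathcal E}=\sup_pp[v_p]_p<\infty$. Define
\[
 \cQ_\epsilon(u,v)_p=\Lambda_p^{-2}\sum_{q+m=p}\big(q\,u_m'\,\Lambda_qv_q-m\,u_m\,\Lambda_qv_q'\big).
\]
Each summand is odd and has $[\cdot]_p$-norm at most $3q^2\|u\|_{\mathcal E}\|v\|_{\mathcal E}$. So $\cQ_\epsilon$ is a bilinear map on $\mathcal E$ of norm at most $4$. It is holomorphic in $\epsilon$, and hence $\|\cQ_\epsilon-\cQ_0\|\le C\epsilon$.

Let $\varphi_p^0=6Y$ for all $p$. Since $\sum_{q+m=p}(q-m)^2=p(p-1)(p-2)/3$, symmetrizing in $q$ and $m$ gives
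\begin{equation}\label{eq:approx}
 \cQ_0(\varphi^0,\varphi^0)_p=\frac{18}{p^3}\sum_{q+m=p}(q-m)^2\,Y=6\Big(1-\frac1p\Big)\Big(1-\frac2p\Big)Y .
\end{equation}
Thus $\varphi^0$ nearly solves \eqref{eq:rec} for large $p$ and small $\epsilon$.

\emph{Step 2: the linearization.}
Put $\mathcal Kv=\cQ_0(\varphi^0,v)+\cQ_0(v,\varphi^0)$. If $v_q=a_qY^j$, then
\[
 (\mathcal Kv)_p=\frac6{p^3}\sum_{q+m=p}(q-m)(q-jm)\,a_q\,Y^j .
\]
The coordinates $b_p=p^{1-j}v_p^{(j)}(0)$, with $j$ odd, identify $\mathcal E$ with an $\ell^\infty$ space. In these coordinates $\mathcal K$ acts separately for each $j$, by
\[
 (\mathcal K_jb)_p=\frac1p\sum_{q<p}\kappa_j(q/p)\,b_q,\qquad\kappa_j(u)=6(2u-1)\big(u^j-j(1-u)u^{j-1}\big).
\]
Let $\Pi$ denote restriction to the indices $p>p_0$. We claim that, for large $p_0$, the operator $\Pi(I-\mathcal K)$ has a right inverse $\mathcal G$ whose norm is bounded independently of $p_0$, and such that $(\mathcal Gy)_p$ is a multiple of $Y$ for $p\le p_0$.

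First let $j\ge3$. Direct integration gives $\int_0^1|\kappa_3|=447/640$. The last factor in $\kappa_j$ is $-(u^j(1-u))'$, so for $j\ge5$
\[
 \int_0^1|\kappa_j|\le12\max_{[0,1]}u^j(1-u)\le12\cdot5^5/6^6<0.81 .
\]
The function $u^j$ is monotone and $j(1-u)u^{j-1}$ is unimodal, both with values in $[0,1]$. Hence $\kappa_j$ has total variation at most $30$, and $p^{-1}\sum_{q<p}|\kappa_j(q/p)|\le0.81+30/p\le0.9$ for $p\ge400$. We set $b_p=0$ for $p\le p_0$ and invert by a Neumann series, with norm at most $10$.

For $j=1$ we compare with the operator $\mathsf Ka(x)=\int_0^1\kappa_1(u)a(ux)\,du$ on bounded Borel functions on $(0,\infty)$. In the variable $\log x$ it is a convolution with an integrable kernel. We have
\[
 1-\int_0^1\kappa_1(u)u^\beta\,du=\frac{(\beta-1)(\beta^2+\beta+6)}{(\beta+1)(\beta+2)(\beta+3)},
\]
which has no zero on the imaginary axis. By Wiener's lemma, $I-\mathsf K$ has a bounded inverse.

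Given $(y_p)_{p>p_0}$ with $\sup|y_p|\le1$, put $y(x)=y_p$ on $[p,p+1)$ and $y(x)=0$ for $x<p_0+1$. Let $a=(I-\mathsf K)^{-1}y$ and $b_p=a(p)$ for $p\ge1$. Then $|a|\le C$. Differentiating $\mathsf Ka(x)=x^{-1}\int_0^x\kappa_1(\xi/x)a(\xi)\,d\xi$ gives $|(\mathsf Ka)'(x)|\le C/x$ almost everywhere. Since $a=y+\mathsf Ka$, we get $|a(\xi)-b_q|\le C/q$ on $[q,q+1)$. Consequently, for $p>p_0$,
\[
 |b_p-(\mathcal K_1b)_p-y_p|=|\mathsf Ka(p)-(\mathcal K_1b)_p|\le C\,\frac{\log p}{p}.
\]
For large $p_0$ the linear map $y\mapsto b$ is therefore a right inverse up to an error of norm at most $1/2$. A Neumann series corrects it, and the claim is proved.

\emph{Step 3: the fixed point.}
On sequences whose first $p_0$ entries are multiples of $Y$, let $\iota_\epsilon$ replace $Y$ by $\epsilon^{-1/2}\sin(\sqrt\epsilon\,Y)$ in those entries. Then $\|\iota_\epsilon v-v\|_{\mathcal E}\le\epsilon\|v\|_{\mathcal E}$. We look for $\varphi=\iota_\epsilon(\varphi^0+\mathcal Gy)$. The equation $\Pi(\varphi-\cQ_\epsilon(\varphi,\varphi))=0$ becomes
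\[
 y=\Pi\big(\cQ_0(\varphi^0,\varphi^0)-\varphi^0\big)+\Pi\cQ_0(\mathcal Gy,\mathcal Gy)+\mathcal N_\epsilon(y).
\]
On the unit ball, $\mathcal N_\epsilon$ has size and Lipschitz constant $O(\epsilon)$. The first term has norm at most $18/p_0$, by \eqref{eq:approx}. Choose a small radius, then $p_0$ large, and then $\epsilon$ small. The right side is then a contraction of the ball with that radius, and its fixed point gives $\|\varphi-\varphi^0\|_{\mathcal E}\le1$. In particular $|\varphi_p'(0)-6|\le1$.

Trigonometric polynomials of degree at most $p$ in $\sqrt\epsilon\,Y$ have finite norm $[\cdot]_p$ and are preserved by $\Lambda_p^{-1}$. Induction on $p$ in \eqref{eq:rec} shows that $\varphi_p$ is such a polynomial.
\end{proof}

\begin{Lem}\label{lem:slow}
For every $\delta>0$ there is a test force $f$ with the following property. For all large $R$ there are $k$ with $R/2\le|k|\le R$ and $\tau\in[T/2,T]$ such that $|J_k(V^{f,\tau})|\ge e^{-\delta R}$.
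\end{Lem}

\begin{proof}
Let $L$ be a large integer and take $\epsilon=1/L$ in Lemma~\ref{lem:steady}. In the coordinates $(x,y)$ of $\mathbb T^2$, consider the formal Fourier series
\[
 \psi=-i\nu\sqrt L\sum_{p\ge1}L^{-5p}e^{ipLx}\varphi_p(\sqrt L\,y),\qquad u=(-\psi_y,\psi_x),\qquad f=\nu Au+B(u).
\]
They are supported on the wave vectors $(pL,n)$ with $|n|\le p$. We call $p$ the level. Each coefficient of $B(u)$ is a finite sum involving lower levels only.

The curl of $f$ is $-\nu\Delta^2\psi+\psi_x\Delta\psi_y-\psi_y\Delta\psi_x$, and $\Delta$ acts at level $p$ as $-L^2\Lambda_p$. Substitution shows that the level $p$ part of $f$ vanishes exactly when \eqref{eq:rec} holds. So $f$ is a trigonometric polynomial. At levels $p\le p_0$ we have $|k|\le CL$ and $|u_k|\le C\nu L^{2-5p}$. Hence $\|f\|\le C\nu^2/L$, and $f$ is a test force for large $L$.

Let $p=\lfloor R/(L+1)\rfloor$ and write $\varphi_p(\sqrt L\,y)=\sum_{|n|\le p}c_ne^{iny}$. Since $|\varphi_p'(0)|\ge5$, some $n$ has $|c_n|\ge5\sqrt L/(p(p+1))$. For large $R$ the vector $k=(pL,n)$ satisfies
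\begin{equation}\label{eq:uk}
 R/2\le|k|\le R,\qquad|u_k|\ge\nu L^{-5p}/p .
\end{equation}

Let $V$ be the flow driven by $f$ from rest at time $0$. We claim that each $V_k(t)$ is a polynomial in $e^{-\nu t}$, of degree at most $|k|^2$, with constant term $u_k$. We argue by induction on the level. If $l+m=k$ with $l,m$ in the support, then $l\cdot m>0$ and so $|l|^2+|m|^2<|k|^2$. Thus the right side of
\[
 \dot V_k+\nu|k|^2V_k=f_k-B(V)_k
\]
is a polynomial in $e^{-\nu t}$ of degree less than $|k|^2$, with constant term $f_k-B(u)_k=\nu|k|^2u_k$. There is no resonance, and integration proves the claim. Consequently $G(t)=\int_0^tV_k$ is entire, and
\begin{equation}\label{eq:period}
 G(t_+)-G(t_-)=\frac{2\pi i}{\nu}\,u_k,\qquad t_\pm=\frac{\pi(1\pm i)}{\nu}.
\end{equation}

In the sector $|\arg t|<\pi/3$ the estimates \eqref{eq:LB} hold, with $\re\mu$ replaced by $\nu/2$, if we integrate along rays. Since $\|f\|\le\nu^2/20$, Picard iteration gives $|V_k|\le\nu/5$ throughout the sector. So $G$ is bounded on $D=\{|\arg t|<\pi/3,\ |t|<T+6/\nu\}$ by a constant depending only on $\nu$ and $T$.

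We apply Lemma~\ref{lem:hol} with $\mathcal I=[T/4,T/2]$ and with $z_0$ equal to $t_+$ or $t_-$. By \eqref{eq:uk} and \eqref{eq:period}, for large $R$ there is $t\in\mathcal I$ with
\[
 |G(t)|\ge e^{-Cp\log L}\ge e^{-CR(\log L)/L},
\]
where $C$ depends only on $\nu$ and $T$. Finally $G(t)=J_k(V^{f,T-t})$. It remains to fix $L$ so large that $C(\log L)/L\le\delta$.
\end{proof}

\subsection{Accuracy of the Estimators}

\begin{proof}[Proof of Theorem~\ref{thm:tech}(ii) and (iii)]
Let $s\ge1$. Almost surely, $\|U\|<K^{1/4}$ and $\|Q_NU\|\le1$ for large $N$. The field $Q_NU$ satisfies \eqref{eq:q} with $\mu=\nu$ up to the error $Q_N\bar U$. Hence
\begin{equation}\label{eq:qerr}
 \|Q_NU-\sq(\nu,U)\|\le2\|Q_N\bar U\| .
\end{equation}
By \eqref{eq:NSE},
\[
 r_k(\nu,U)=\sigma(|k|)\big(W_k(T)-W_k(T/2)\big)+\int_{T/2}^T\big(B(U^N+\sq(\nu,U))-B(U)\big)_k\,dt .
\]
In view of \eqref{eq:B}, \eqref{eq:Ubar} and \eqref{eq:qerr}, the quantity \eqref{eq:nustar} is $\OP(K^3)$ at $\mu=\nu$. It is no larger at $\nu_N^*$. So, with probability tending to one,
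\begin{equation}\label{eq:small}
 |r_k(\nu_N^*,U)-r_k(\nu,U)|\le K^4\sigma(|k|)\qquad\text{for all }|k|\le K .
\end{equation}

For $\mu\in\Theta$, the field $\sq(\nu,U)$ satisfies \eqref{eq:q} up to the error $(\mu-\nu)\cL_\mu A\sq(\nu,U)$. This error has norm at most $|\mu-\nu|\,\|\sq(\nu,U)\|/\nu_-$. Let $a$ be any exponent for which Lemma~\ref{lem:Gevrey}(i) holds. By \eqref{eq:Ubar} and \eqref{eq:qerr}, $\|\sq(\nu,U)\|=O(e^{-aK})$. Thus, for a finite random $C$ and large $N$,
\begin{equation}\label{eq:rough}
 |r_k(\mu,U)-r_k(\nu,U)|\ge|\mu-\nu|\big(|J_k(U)|-CKe^{-aK}\big),\qquad\mu\in\Theta,\quad|k|\le K .
\end{equation}
Note that any sequence of functionals $J_k$ is admissible, and that $J_k(V^0)=0$.

\emph{The case $s=1$.}
Take the force of Lemma~\ref{lem:slow} with $\delta=\rho/(4C_*)$, and let $d$ be its degree. Choose a deterministic $a\in(0,\rho]$ for which the sum in Lemma~\ref{lem:Gevrey}(i) is finite with probability at least $1-\pi_d/2$. Let $k$ be given by Lemma~\ref{lem:slow} with $R=aK/\rho$. Then $|k|\le K$, and Proposition~\ref{prop:transfer}(ii) gives
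\begin{equation}\label{eq:Jone}
 \sigma(|k|)\le e^{-aK/2},\qquad\liminf_N\Prb\big(|J_k(U)|\ge e^{-aK/4}\big)\ge\pi_d .
\end{equation}
Combining this with \eqref{eq:small} and \eqref{eq:rough}, we get $|\nu_N^*-\nu|\le2K^4e^{-aK/4}$ with probability at least $\pi_d/2-o(1)$. This proves (ii).

\emph{The case $s>1$.}
We first localize $\nu_N^*$. Fix $\kappa\in(1/s,1)$, and let $k$ be given by Lemma~\ref{lem:circle} with $R=\lceil K^\kappa\rceil$. Proposition~\ref{prop:transfer}(i) gives
\begin{equation}\label{eq:Jtwo}
 \sigma(|k|)\le e^{-\rho K^{\kappa s}},\qquad|J_k(U)|\ge\exp\big(-\OP(K^\kappa\log K)\big).
\end{equation}
This dominates the error term in \eqref{eq:rough}. Hence, with probability tending to one,
\begin{equation}\label{eq:local}
 |\nu_N^*-\nu|\le\exp(-\rho K^{\kappa s}/2).
\end{equation}

Now let $k$ and $f$ be given by Lemma~\ref{lem:circle} with $R=K$, so that $k$ lies on the last observed circle. Put
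\[
 G_N(V)=K^{-2}\,\partial_\mu r_k(\nu,V).
\]
For $V$ in a bounded set and complex $\mu$ with $|\mu-\nu|<\nu_-/2$, we have $|r_k(\mu,V)|\le CK^2$. By Cauchy's estimate $G_N$ is admissible.

We evaluate it on $V_N=V^0+V^1$, where $V^1=V^{f,T/2}$. The field $\sq(\mu,V^1)$ vanishes on $[0,T/2]$ and is supported in the same cone as $V^1$. By \eqref{eq:cone} it does not contribute to the integral in \eqref{eq:r}. Therefore
\[
 G_N(V^1)=J_k(V^1).
\]
Since $V^0$ vanishes on $[T/2,T]$, the field $\sq(\mu,V^1)$ satisfies \eqref{eq:q} for $V_N$ up to the error $Q_N\cB_\mu(P_NV^0,P_NV^0)$. This error has norm at most $C\sum_{|l|>K/2}|U_{0,l}|\le CK^2\sigma(K/2)$. Hence $|r_k(\mu,V_N)-r_k(\mu,V^1)|\le CK^3\sigma(K/2)$ for $|\mu-\nu|<\nu_-/2$. Since $s>1$, Cauchy's estimate and Lemma~\ref{lem:circle} give, for large $N$,
\[
 |G_N(V_N)|\ge|J_k(V^1)|-CK\sigma(K/2)\ge e^{-C'K\log K}.
\]

By Proposition~\ref{prop:transfer}(i), $|G_N(U)|\ge\exp(-\OP(K\log K))$. For $\mu$ near $\nu$, Taylor's formula gives
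\[
 |r_k(\mu,U)-r_k(\nu,U)|\ge K^2|\mu-\nu|\big(|G_N(U)|-C|\mu-\nu|\big),
\]
with a finite random $C$. Put $\mu=\nu_N^*$. By \eqref{eq:local} and $\kappa s>1$, the bracket is at least $|G_N(U)|/2$ with probability tending to one. Then \eqref{eq:small} yields $|\nu_N^*-\nu|\le2K^2\sigma_N/|G_N(U)|$, which proves (iii).
\end{proof}

To analyze $\nu_{N,M}^\circ$ we need a lower bound on $I_M$. For $s=1$ we cannot get it by comparing $U$ with $\bar U$ as in \cite{CGH}, so we resample the noise on one shell at a time.

\begin{Lem}\label{lem:info}
If $s\le1$, there is $c>0$ such that $\Prb(I_M\ge cM^2)\to1$ as $M\to\infty$.
\end{Lem}

\begin{proof}
Let $\Pi_j$ project onto the shell $2j<|k|\le2j+2$, which contains at least $j$ lattice points. Write $|\cdot|_T$ for the norm of $L^2(0,T;H)$. Fix $n$. Let $U^{(1)},\dots,U^{(n)}$ be copies of $U$ whose driving Brownian motions are independent on this shell and identical elsewhere. Put $d=U^{(1)}-U^{(2)}$ and $\bar d=\bar U^{(1)}-\bar U^{(2)}$. Then
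\[
 d+\cB(U^{(1)},d)+\cB(d,U^{(2)})=\bar d=\Pi_j\bar d .
\]
Lemma~\ref{lem:map}(i) gives $|d|_T\le\OP(1)|\bar d|_T$. Applying $\Pi_j$ and using the factor $1/|k|$ gained by $\cB$, we get $|\Pi_jd-\bar d|_T\le\OP(1/j)|\bar d|_T$.

The Ornstein-Uhlenbeck moments in \cite[Lemma 2.1(ii)]{CGH} show that $|k|^2\sigma(|k|)^{-2}\int_0^T|Z_k|^2dt$ tends to $T/(2\nu)$ in mean square as $|k|\to\infty$. Also $\bar d$ has the law of $\sqrt2\,\Pi_jZ$. Put $y_j=c_1\sigma(2j+2)j^{-1/2}$, with $c_1>0$ small and independent of $n$. Then, with probability tending to one as $j\to\infty$, the $n$ fields $\Pi_jU^{(i)}$ are at mutual distances greater than $2y_j$. In that case at most one of them has norm at most $y_j$. So $\limsup_j\Prb(|\Pi_jU|_T\le y_j)\le1/n$. Since $n$ is arbitrary, this probability tends to zero.

For $s\le1$ the ratio $\sigma(2j+2)/\sigma(2j)$ is bounded below. Hence $|\sigma^{-1}A\Pi_jU|_T^2\ge c_2j^3$ with probability tending to one. By Markov's inequality, with probability tending to one this holds for at least half of the $j$ between $\sqrt{\lambda_M}/4$ and $\sqrt{\lambda_M}/2-1$. Summing over these $j$ proves the lemma.
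\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tech}(i)]
Substituting \eqref{eq:NSE} in \eqref{eq:nucirc} gives
\[
 \nu_{N,M}^\circ-\nu=-\frac1{I_M}\int_0^T(\sigma^{-1}AU^M,dW)+\frac1{I_M}\int_0^T\big(\sigma^{-2}AU^M,B(U)-B(U^N)\big)\,dt .
\]
By a time change, the first term is $\mathsf b(I_M)/I_M$ for a Brownian motion $\mathsf b$. Brownian scaling gives $\sup_{t\ge cM^2}|\mathsf b(t)|/t=\OP(1/M)$. So this term is $\OP(1/M)$, by Lemma~\ref{lem:info}.

The second term is at most $CI_M^{-1/2}\sigma_M^{-1}K\|U\|\,\|Q_NU\|$ in modulus. By Lemma~\ref{lem:Gevrey}(i), $\|Q_NU\|=O(e^{-aK^s})$ almost surely. On the other hand $\sigma_M^{-1}=e^{o(K^s)}$, because $M/N\to0$. So the second term is $o(I_M^{-1/2})$, and the proof is complete.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:tech}(iv) and (v)]
Write $\mu=\mu_N=\nu+\delta$. We construct a flow with viscosity $\mu$ that has the same observed modes as $U$.

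Fix $R>\|U_0\|$ and stop $U$ when $\sum_k\sup_{t'\le t}|U_k(t')|$ reaches $R$. For the stopped process consider the equation
\[
 y=-Q_N\big(\cB_\mu(U+y,U+y)-\cB_\mu(U,U)\big)-\delta\,\cL_\mu AQ_NU .
\]
For all $N$ beyond a deterministic threshold, the right side is a $1/2$-contraction of the unit ball of $Q_NX$. The Picard iterates are adapted, hence so is the solution $y$, and
\begin{equation}\label{eq:y}
 \|y\|\le2|\delta|\,\|Q_NU\|/\mu .
\end{equation}
Put $V=U+y$ and
\[
 h=\sigma^{-1}P_N\big(\delta AU+B(V)-B(U)\big).
\]
On the event $\{\|U\|<R\}$ we have $V^N=U^N$, $V(0)=U_0$ and
\[
 dV+(\mu AV+B(V))\,dt=\sigma\,(dW+h\,dt).
\]

Fix $\eta>0$, and let $\tilde h$ be $h$ switched off when $\int_0^t|h|^2$ reaches $\eta^2$. By Girsanov's theorem and Pinsker's inequality, the law of $\tilde W=W+\int_0^\cdot\tilde h$ is within $\eta/2$ of the law of $W$ in total variation. If neither stopping occurs, Lemma~\ref{lem:map}(ii) shows that $V$ is the solution with viscosity $\mu$ driven by $\tilde W$. Therefore
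\begin{equation}\label{eq:TV}
 \Delta_N(\nu,\mu)\le\frac\eta2+\Prb(\|U\|\ge R)+\Prb\Big(\|U\|<R,\ \int_0^T|h|^2dt\ge\eta^2\Big).
\end{equation}
We now estimate $h$ on $\{\|U\|<R\}$, with constants that may be random.

Let $s>1$, and let $a$ be as in Lemma~\ref{lem:Gevrey}(i). For large $K$, the maximum of $e^{-ar}/\sigma(r)$ over $1\le r\le K$ is attained at $r=K$. Together with \eqref{eq:B} and \eqref{eq:y} this gives
\[
 \sup_t|h|\le C|\delta|K^2e^{-aK}/\sigma_N .
\]
If $|\delta|\le\sigma_Ne^{o(K)}$, the right side tends to zero almost surely. Letting $N\to\infty$, then $R\to\infty$ and $\eta\to0$, in \eqref{eq:TV} proves (v).

Let $s\le1$ and suppose that $U\in X_w$. By \eqref{eq:algebra}, for large $N$ the same Picard iterates converge in $X_w$, and $\|y\|_w\le C|\delta|$. Since $|k|/\sigma(|k|)=|k|^2w_k$, the estimates \eqref{eq:B}, \eqref{eq:LB} and \eqref{eq:algebra} give
\[
 \sup_t|\sigma^{-1}P_N(B(V)-B(U))|\le C|\delta|K^2,\qquad\sup_t|\sigma^{-1}AP_N(U-\bar U)|\le CK^2 .
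\]
For the linear part, \eqref{eq:noise} gives $\E\int_0^T|\sigma^{-1}AP_N\bar U|^2dt=O(N^2)$. Hence $\int_0^T|h|^2dt=\OP(\delta^2N^2)$ on $\{U\in X_w,\ \|U\|<R\}$. If $N\delta\to0$, the last term of \eqref{eq:TV} has upper limit at most $\Prb_\nu(U\notin X_w)$. This proves (iv).
\end{proof}

\subsection{Conclusion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $s\le1$ and $N\delta_N\to\infty$, choose $M\to\infty$ with $M/N\to0$ and $M\delta_N\to\infty$. Theorem~\ref{thm:tech}(i) and dominated convergence give $\cR_N(\delta_N)\to0$. In the same way, Theorem~\ref{thm:tech}(iii) gives the first assertion of (iii).

Let $s=1$. By Theorem~\ref{thm:tech}(ii), for each $\nu\in\Theta$ there is an integer $n$ with
\[
 \liminf_N\Prb_\nu\big(|\nu_N^*-\nu|\le e^{-\sqrt N/n}\big)>0 .
\]
One value of $n$ serves for a set of $\nu$ of positive measure. Fatou's lemma then gives the upper bound $1-c$ in (ii).

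For the lower bounds, let $\bar\nu$ be any estimator, put $\delta=\delta_N$, and fix an integer $n$. For $0\le j<n$, shifting the variable of integration by $3j\delta$ gives
\[
 \int_\Theta\Prb_\nu(|\bar\nu-\nu|\le\delta)\,d\nu\le3n\delta+\int_\Theta\Big(\Prb_\nu(|\bar\nu-\nu-3j\delta|\le\delta)+\Delta_N(\nu,\nu+3j\delta)\Big)d\nu .
\]
The $n$ events on the right are disjoint. Averaging over $j$, we obtain
\[
 1-\cR_N(\delta_N)\le\frac1n+\frac{3n\delta_N}{|\Theta|}+\max_{j<n}\frac1{|\Theta|}\int_\Theta\Delta_N(\nu,\nu+3j\delta_N)\,d\nu .
\]
Let $N\to\infty$ and then $n\to\infty$. For $s>1$, Theorem~\ref{thm:tech}(v) gives the second assertion of (iii). For $s\le1$ and $N\delta_N\to0$, Theorem~\ref{thm:tech}(iv) gives
\[
 \liminf_N\cR_N(\delta_N)\ge\frac1{|\Theta|}\int_\Theta\Prb_\nu(U\in X_w)\,d\nu .
\]
By Lemma~\ref{lem:Gevrey}, the right side equals one for $s<1$ and is positive for $s=1$.
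\end{proof}

Finally we consider the maximum likelihood estimator of the Stokes equation,
\[
 \hat\nu_N=-\frac1{I_N}\int_0^T(\sigma^{-2}AU^N,dU^N).
\]
For $\rho=0$ this is the consistent estimator $\hat\nu_N$ of \cite{CGH}, with their parameter $\alpha$ equal to $\gamma$.

\begin{Cor}\label{cor:Stokes}
Assume \eqref{eq:noise}. If $s>1$, then $\max\{\hat\nu_N,0\}\to0$ in probability. If $s=1$, then $\liminf_N\Prb(\hat\nu_N\le\nu/2)>0$.
\end{Cor}

\begin{proof}
By It\^o's formula,
\[
 2I_N\hat\nu_N=T\sum_{|k|\le K}|k|^2+|A^{1/2}\sigma^{-1}U^N(0)|^2-|A^{1/2}\sigma^{-1}U^N(T)|^2\le CN^2 .
\]
Also $I_N\ge|J_k(U)|^2/(T\sigma(|k|)^2)$ for every $|k|\le K$. The two claims follow from \eqref{eq:Jtwo} and \eqref{eq:Jone}.
\end{proof}

\begin{Rmk}
For $s>1$, Theorem~\ref{thm:main} identifies the leading term $-\rho\lambda_N^{s/2}$ of the logarithm of the optimal error. It places the next term between the orders $\sqrt N$ and $\sqrt N\log N$. We have not closed this gap. The logarithm comes from Lemma~\ref{lem:circle}, and Lemma~\ref{lem:slow} does not remove it because it gives no control of the circle on which $k$ lies. We also stress that these rates concern exact, continuous observation of the modes. Measurement errors are not treated here.
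\end{Rmk}

\begin{thebibliography}{99}

\bibitem{ACP} R.~Altmeyer, I.~Cialenco and G.~Pasemann. Parameter estimation for semilinear SPDEs from local measurements. \emph{Bernoulli} 29 (2023). arXiv:2004.14728.

\bibitem{BH} A.~Biswas and J.~Hudson. Determining the viscosity of the Navier-Stokes equations from observations of finitely many modes. arXiv:2211.15772.

\bibitem{BKL} J.~Bricmont, A.~Kupiainen and R.~Lefevere. Probabilistic estimates for the two-dimensional stochastic Navier-Stokes equations. \emph{J. Stat. Phys.} 100 (2000).

\bibitem{BKS} O.~Butkovsky, A.~Kulik and M.~Scheutzow. Generalized couplings and ergodic rates for SPDEs and other Markov models. \emph{Ann. Appl. Probab.} 30 (2020).

\bibitem{Cialenco} I.~Cialenco. Statistical inference for SPDEs: an overview. \emph{Stat. Inference Stoch. Process.} 21 (2018).

\bibitem{CGH} I.~Cialenco and N.~Glatt-Holtz. Parameter estimation for the stochastically perturbed Navier-Stokes equations. \emph{Stochastic Process. Appl.} 121 (2011). arXiv:1006.1952.

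\bibitem{CHL} I.~Cialenco, R.~Hu and Q.~Lin. Estimation of anisotropic viscosities for the stochastic primitive equations. arXiv:2309.06952.

\bibitem{CHT} J.~Coe, M.~Hairer and L.~Tolomeo. Quasi-Gaussianity of the 2D stochastic Navier-Stokes equations. arXiv:2510.13460.

\bibitem{EE} W.~E and B.~Engquist. Blowup of solutions of the unsteady Prandtl's equation. \emph{Comm. Pure Appl. Math.} 50 (1997).

\bibitem{EMS} W.~E, J.~C. Mattingly and Ya.~Sinai. Gibbsian dynamics and ergodicity for the stochastically forced Navier-Stokes equation. \emph{Comm. Math. Phys.} 224 (2001).

\bibitem{FP} C.~Foias and G.~Prodi. Sur le comportement global des solutions non-stationnaires des \'equations de Navier-Stokes en dimension 2. \emph{Rend. Sem. Mat. Univ. Padova} 39 (1967).

\bibitem{FT} C.~Foias and R.~Temam. Gevrey class regularity for the solutions of the Navier-Stokes equations. \emph{J. Funct. Anal.} 87 (1989).

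\bibitem{GMR} N.~Glatt-Holtz, J.~C. Mattingly and G.~Richards. On unique ergodicity in nonlinear stochastic partial differential equations. \emph{J. Stat. Phys.} 166 (2017).

\bibitem{HT} F.~Hildebrandt and M.~Trabs. Parameter estimation for SPDEs based on discrete observations in time and space. arXiv:1910.01004.

\bibitem{HKR} M.~Huebner, R.~Khasminskii and B.~L. Rozovskii. Two examples of parameter estimation for stochastic partial differential equations. In \emph{Stochastic Processes}, Springer, 1993.

\bibitem{HR} M.~Huebner and B.~L. Rozovskii. On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. \emph{Probab. Theory Related Fields} 103 (1995).

\bibitem{LS} D.~Li and Ya.~G. Sinai. Blow ups of complex solutions of the 3D Navier-Stokes system and renormalization group method. \emph{J. Eur. Math. Soc.} 10 (2008).

\bibitem{Martinez} V.~R. Martinez. Convergence analysis of a viscosity parameter recovery algorithm for the 2D Navier-Stokes equations. arXiv:2110.11568.

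\bibitem{MSW} V.~R. Martinez, S.~Strikwerda and X.~Wan. Excitation and identifiability in the 2D Navier-Stokes equations. arXiv:2609.31230.

\bibitem{MS} J.~C. Mattingly and T.~M. Suidan. The small scales of the stochastic Navier-Stokes equations under rough forcing. arXiv:math-ph/0408060.

\bibitem{NS} T.~H. Nguyen and A.~Shirikyan. Viscosity estimation for 2D pipe flows I. Construction, consistency, asymptotic normality. arXiv:2407.07369.

\bibitem{PR} G.~Pasemann and M.~Rei\ss. Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

\bibitem{PS} G.~Pasemann and W.~Stannat. Drift estimation for stochastic reaction-diffusion systems. \emph{Electron. J. Stat.} 14 (2020), 547--579.

\bibitem{PMFB} W.~Pauls, T.~Matsumoto, U.~Frisch and J.~Bec. Nature of complex singularities for the 2D Euler equation. \emph{Physica D} 219 (2006).

\end{thebibliography}

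\end{document}
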